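# Trading Width for Speed in Liquid Time-constant Networks with Logistic Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a liquid time-constant network (LTC) with logistic gates can stretch a curve of initial states, in the worst case over its parameters. Let the network have $N$ neurons, leak time-constants at least $\tau$, and conductances at most $R/\tau$. Let $G$ bound the absolute row sums of its recurrent weights, with states scaled to unit range. A continuous-time RNN (CT-RNN) with the same $\tau$ and $G$ has growth exponent at most $G/(4\tau)$ at every width. We show that LTCs convert width into speed. With unrestricted input weights and conductances, and with $N$ and $G$ above absolute constants, the largest exponent is $\Theta(GN/\tau)$, and a circular input attains it. Without input, the largest exponent lies between $n/(\tau(\log n)^C)$ and $Gn/\tau$, where $n=\min\{N,e^G,R\}$ is large and $C$ is absolute. The upper bounds come from a charge budget that every LTC neuron obeys. The lower bounds come from networks whose neurons spend their budgets in turn.

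## 1 Introduction

Liquid time-constant networks (Hasani et al. 2021) are recurrent models whose gates set both the drive and the decay rate of each neuron:

$$\frac{dx_i}{dt}=-\frac{x_i}{\tau_i}+f_i\,(A_i-x_i),\qquad f_i=W_i\,\sigma(z_i),\qquad z_i=\sum_j\gamma_{ij}x_j+\beta_i\cdot I(t)+\mu_i. \tag{1}$$

Here $I$ is a continuous input, $\sigma(z)=1/(1+e^{-z})$, $A_i\ne0$, and $W_i>0$ is the *conductance*. The CT-RNN (Funahashi and Nakamura 1993) with the same leak and state range is

$$\frac{dx_i}{dt}=\frac{-x_i+A_i\,\sigma(z_i)}{\tau_i}. \tag{2}$$

Hasani et al. show that the time-constant of a neuron in Eq. 1 stays in $[\tau_i/(1+\tau_iW_i),\,\tau_i]$. They also argue that LTCs are more expressive than CT-RNNs, by comparing lower bounds on trajectory length. Two lower bounds do not separate two models, however, and the range of one neuron's time-constant does not tell us how fast a network can run. How large can the advantage of LTCs be, and how much of that range can a network use?

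We answer both questions for logistic gates, in the worst case over parameters.

**Charge budget.** A large conductance moves a neuron toward $A_i$ almost instantly, but only the leak moves it back. In Section 3, this gives bounds on trajectory length that do not depend on the conductances, the input, or the number of solver steps.

**Width becomes speed.** In Section 4.1, we construct input-driven LTCs whose growth exponent is proportional to their width at fixed recurrent gain. This matches the upper bound up to a constant. The exponent of a CT-RNN stays bounded at fixed gain.

**Three bottlenecks.** Without input, a network must generate its own timing. In Section 4.2, we show that the attainable speed-up is the minimum of the width, the exponential of the gain, and the conductance, up to factors polynomial in the gain. The same speed is attainable for iterating any fixed continuous map with a fixed error per step.

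**Why this comparison?** We hold two quantities equal across the models.

I) The *leak*. Dividing all time-constants by a constant speeds up any model. Fixing the leak isolates the effect of liquidity.

II) The *gain*, or total recurrent weight entering a gate. Without this restriction, additional neurons could simply act as larger weights.

## 2 Measuring the growth of trajectories

Define the *charge* of neuron $i$ as $y_i=1-x_i/A_i$. Eq. 1 becomes

$$\frac{dy_i}{dt}=\frac{1-y_i}{\tau_i}-f_i\,y_i. \tag{3}$$

The cube $[0,1]^N$ is forward invariant for both models, and all initial states are taken in it. We describe a network by its width $N$ and by the bounds

$$\tau_i\ge\tau,\qquad \sum_j|\gamma_{ij}A_j|\le G,\qquad W_i\le R/\tau .$$

Thus the *gain* $G$ bounds the $\ell^1$ norm of the coefficients of $z_i$ as a function of $y$. The fused solver of Hasani et al., with step $\Delta t$, reads

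$$y_i^+=\frac{y_i+\Delta t/\tau_i}{1+\Delta t/\tau_i+\Delta t\,f_i}, \tag{4}$$

and it also preserves the cube.

Following Raghu et al. (2017), we pass a curve through the network and measure its image. Fix the input, and let $\theta\mapsto y(0;\theta)$ be a smooth curve of initial states on a compact interval. Its *trajectory length* at time $t$ and the *growth exponent* of the network are

$$\ell(t)=\int\|\partial_\theta y(t;\theta)\|_\infty\,d\theta,\qquad \lambda=\sup_{\text{curves}}\ \limsup_{t\to\infty}\frac{\log\ell(t)}{t}.$$

The exponent does not depend on the choice of norm.

## 3 Bounds on the charge and trajectory length of LTCs

Hasani et al. measure a different length: the arc length of one solution over time, projected onto two principal components. Our first result shows that this quantity grows at most linearly when the gates are nonnegative.

**Theorem 1 (Charge budget).** *Let the gates $f_i$ in Eq. 3 be arbitrary nonnegative continuous functions. Every solution in the cube satisfies*

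$$\int_0^t f_iy_i\,ds\le 1+\frac t\tau,\qquad \int_0^t|y_i'|\,ds\le 1+\frac{2t}{\tau}.$$

*The orthogonal projection of the path $x(s)$, $0\le s\le t$, onto any plane has Euclidean length at most $\sqrt2\,\|A\|_2\,(1+2t/\tau)$.*

The proof, in Section S1, integrates Eq. 3. The length $\ell(t)$ of a transported curve can grow exponentially, but the same budget limits its rate.

**Theorem 2 (Upper bounds).**

*(a) For every input, an LTC satisfies*
$$\ell(t)\le\ell(0)\,\exp\big(GN(1+t/\tau)\big).$$
*The same bound holds for the fused solver, with any steps that sum to $t$.*

*(b) Without input, an LTC satisfies $\lambda\le G\min\{N,e^G,R\}/\tau$.*

*(c) For every input and width, the time-$t$ map of a CT-RNN is $e^{Gt/(4\tau)}$-Lipschitz in $\|y\|_\infty$. In particular, $\lambda\le G/(4\tau)$.*

Section S2 contains the proof. Since $\sigma'\le\sigma$, a neuron amplifies perturbations only in proportion to the charge it spends.

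## 4 On the attainable speed of LTCs

Theorem 2(a) adds the budgets of all $N$ neurons, which is wasteful when they act simultaneously. We show that it has the right order when they act one after another.

### 4.1 Networks driven by a circular input

**Theorem 3.** *There are absolute constants $c,G_0>0$ with the following property. For all $N\ge4$ and $G\ge G_0$, some LTC with $N$ neurons, all $\tau_i=\tau$, and gain at most $G$ has*
$$\lambda\ge c\,GN/\tau$$
*under the input $I(t)=(\sin\omega t,\cos\omega t)$, where $\omega=2\pi G/(G_0\tau)$. The input weights and conductances are unrestricted.*

The proof is in Section S3. Pairs of neurons sit on a ring, and the input opens their gates in turn. Each pair reads a number from its predecessor, applies a folding map while it discharges, and recharges for the rest of the revolution. The input frequency does not depend on $N$.

### 4.2 Networks without input

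In Theorem 3, large input weights supply the timing. We next generate it internally, within the gain budget.

**Theorem 4 (Fast iteration of any map).** *There is an absolute constant $C$ with the following property. Let $Q=[-1,1]^k$, let $g:Q\to\mathbb R^k$ be continuous, and let $\delta>0$. For every $n\ge n_0(g,\delta)$ there exist*

- *an LTC without input, with at most $n$ neurons, $\tau_i\ge\tau$, gain at most $\log n$, and conductances at most $n/\tau$,*
- *a step $0<h\le\tau(\log n)^C/n$, and*
- *a smooth initialization $\theta\in Q\mapsto y(0)$ and a periodic sequence of linear readouts,*

*such that the readings $\alpha_j$ of $y(jh)$ satisfy $\|\alpha_0-g(\theta)\|_\infty\le\delta$ and*
$$\|\alpha_{j+1}-g(\alpha_j)\|_\infty\le\delta\qquad\text{whenever }\alpha_0,\dots,\alpha_j\in Q.$$

Section S4 gives the proof. The main difficulty is that a gate of gain $G$ varies by a factor of at most $e^G$, and we need nearly all of that range. We use a chain of $O(G)$ neurons, each of which doubles the guaranteed speed of a falling edge. The chain turns a slow oscillation into an edge of duration $e^{-G}G^{O(1)}\tau$. Staggered copies of this clock then start a ring of small modules, each of which evaluates $g$ once per revolution.

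**Theorem 5 (Growth rate without input).** *There are absolute constants $C,n_0$ such that the following hold whenever $n=\min\{N,e^G,R\}\ge n_0$.*

*(a) The supremum $\lambda^\star$ of the growth exponent over LTCs without input, subject to the bounds $N,\tau,G,R$, satisfies*
$$\frac{n}{(\log n)^C}\ \le\ \tau\lambda^\star\ \le\ Gn.$$

*(b) The network giving the lower bound has gain at most $\log n$ and scalar readings $\alpha_j(\theta)$ at times $jh$. Suppose that a CT-RNN of any width, with $\tau_i\ge\tau$ and an input independent of $\theta$, reproduces these readings within $1/2$ for all $j$ and $\theta$. If its initialization is Lipschitz in $\theta$ and its readouts at the times $jh$ are uniformly Lipschitz, then its gain is at least $n/(\log n)^C$.*

The proof, in Section S5, applies Theorem 4 to a quadratic map and counts oscillations.

### 4.3 Discussion of the bounds

| Model | Upper bound on $\tau\lambda$ | Attained here |
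|---|---|---|
| CT-RNN, any input | $G/4$ | – |
| LTC, any input, $R$ unrestricted | $GN$ | $c\,GN$ |
| LTC, no input, $n=\min\{N,e^G,R\}$ | $Gn$ | $n/(\log n)^C$ |

**I)** At equal leak and gain $G\ge G_0$, the largest exponent of driven LTCs exceeds that of all CT-RNNs by a factor $\Omega(N)$.

**II)** Since $\log n\le G$, the two sides of Theorem 5(a) differ by a factor of at most $G^{C+1}$. With unlimited width and conductance, $\log(\tau\lambda^\star)=G+O(\log G)$. The base $e$ is therefore exact.

**III)** A single neuron can reach the time-constant $\tau/(1+R)$. A network without input can sustain an exponent of $R/\tau$, up to logarithmic factors, with width $R$ and gain $\log R$. By Theorem 2(b), an exponent of $R/\tau$ requires both $GN\ge R$ and $Ge^G\ge R$.

**IV)** With logistic gates and a fixed horizon, trajectory length is bounded uniformly in the number of fused solver steps, however stiff the network is. The proof gives the same bound for the state-to-state Jacobians used in backpropagation through time.

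## 5 Related Works

**Expressivity of liquid networks.** The closest work is Hasani et al. (2021), who introduced the model, its fused solver, and the comparison by trajectory length. They state lower bounds for random networks with Hard-tanh gates, while their stability theorems use positive sigmoidal gates, as we do. Lu et al. (2026) carry trajectory-length lower bounds over to liquid networks on manifolds. Eq. 1 is a shunting equation, whose boundedness goes back to Grossberg (1973). We know of no earlier matching bounds on how the growth exponent of LTCs depends on width.

**Length and oscillations.** Poole et al. (2016) and Raghu et al. (2017) studied the exponential growth of length with depth. Hanin, Jeong, and Rolnick (2022) showed that it does not occur in expectation for ReLU networks at standard initialization. Poole et al. also bound the length for one static layer through the variation of each unit, which resembles Theorem 1. Our counting of folds is the classical horseshoe argument, used for depth separation by Telgarsky (2016). The comparison of oscillations with Lipschitz constants in Theorem 5(b) follows Chatziafratis, Nagarajan, and Panageas (2020).

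**Fast networks of slow units.** The idea that slowly recovering neurons can take turns is the volley principle of Wever and Bray (1930). The cycle of precharge and discharge resembles domino logic (Krambeck, Lee, and Law 1982). Balanced networks also respond faster than their units (van Vreeswijk and Sompolinsky 1996), but they use a total synaptic weight that grows with connectivity. In random rate networks, entropy grows with width because there are more unstable directions (Engelken, Wolf, and Abbott 2023; Clark 2026). In our constructions, width increases the stretching rate of a single curve.

## 6 Conclusions, Scope and Limitations

At fixed leak, liquid time-constants let a network exchange width for speed. We determined the best rate of exchange up to a constant for driven networks, and up to factors polynomial in the gain for networks without input.

**Worst case.** Our networks are designed, and their clock phases are set by the initial state. The lower bounds make no claim about random or trained networks, or about robustness to noise. The constants are not optimized.

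**Choice of gate.** The LTC bounds in Theorem 2 extend, with the same proof, to smooth gates $0<f_i\le R/\tau$ whose logarithms are $G$-Lipschitz in $\|y\|_\infty$. Signed gates such as tanh and Hard-tanh are outside our results.

**Remaining gap.** Without input, a factor $G(\log n)^C$ separates our bounds. The construction also uses pacemaker neurons with $\tau_i>\tau$. We have not proved Theorem 5 with all leaks equal.

---

# Supplementary Materials

Throughout, we rescale time so that $\tau=1$, and $\|\cdot\|$ denotes the maximum norm.

## S1 Proof of Theorem 1

Integrating Eq. 3 gives

$$\int_0^tf_iy_i\,ds=y_i(0)-y_i(t)+\int_0^t\frac{1-y_i}{\tau_i}\,ds\le1+t .$$

The second inequality follows from $|y_i'|\le1+f_iy_i$.

Let $\Pi$ be an orthogonal projection of rank two. The length of $\Pi x$ is at most $\sum_i\|\Pi e_i\|_2\,|A_i|\,(1+2t)$. Since $\sum_i\|\Pi e_i\|_2^2=2$, the Cauchy–Schwarz inequality finishes the proof. ∎

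## S2 Proof of Theorem 2

Let $v=\partial_\theta y$. Since $\sigma'\le\sigma$, we have $|\partial_\theta f_i|\le Gf_i\|v\|$. Differentiating Eq. 3 gives

$$v_i'=-(1/\tau_i+f_i)\,v_i-y_i\,\partial_\theta f_i .$$

Put $\varphi=\max_if_iy_i$. Variation of constants gives $\|v(t)\|\le\|v(0)\|+G\int_0^t\varphi\|v\|\,ds$. By Grönwall's inequality,

$$\|v(t)\|\le\|v(0)\|\exp\Big(G\int_0^t\varphi\,ds\Big). \tag{S1}$$

**(a)** Theorem 1 gives $\int_0^t\varphi\le\sum_i\int_0^tf_iy_i\le N(1+t)$. Integrating Eq. S1 over $\theta$ proves the bound.

For the fused solver, Eq. 4 implies

$$\Delta t\,f_iy_i^+=y_i-y_i^++\frac{\Delta t}{\tau_i}(1-y_i^+),\qquad v_i^+=\frac{v_i-\Delta t\,y_i^+\,\partial_\theta f_i}{1+\Delta t/\tau_i+\Delta t f_i}.$$

The second identity gives $\|v^+\|\le\|v\|\exp(G\sum_i\Delta t\,f_iy_i^+)$. By the first, the terms $\Delta t\,f_iy_i^+$ sum over all steps to at most $1+t$ for each $i$.

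**(b)** Part (a) gives $\lambda\le GN$, and $\varphi\le R$ gives $\lambda\le GR$.

For the remaining bound, let $m_i>0$ be the minimum of $f_i$ on the cube. The function $\log f_i$ is $G$-Lipschitz and the cube has diameter 1, so $f_i\le e^Gm_i$. From $y_i'\le1-m_iy_i$ we get $y_i(t)\le e^{-m_it}+1/m_i$. Hence

$$f_iy_i\le e^G(m_ie^{-m_it}+1)\le e^G(1/t+1).$$

Thus $\int_0^t\varphi\le 2N+e^G(t+\log t)$ for $t\ge1$, and Eq. S1 gives $\lambda\le Ge^G$.

**(c)** For Eq. 2, $v_i'=-(v_i+\sigma'(z_i)\,\partial_\theta z_i)/\tau_i$, with $\sigma'\le1/4$ and $|\partial_\theta z_i|\le G\|v\|$. So Eq. S1 holds with $1/4$ in place of $\varphi$. Applying it to line segments gives the Lipschitz bound. ∎

## S3 Proof of Theorem 3

### S3.1 Notation and a folding lemma

All constructions take $A_i=1$ and are written in the variables of Eq. 3. Unless stated otherwise, $\tau_i=1$. For $F>0$, put

$$[F]_W=W\sigma(\log F-\log W)=\frac{F}{1+F/W},\qquad\text{so that}\qquad \tfrac12\min\{F,W\}\le[F]_W\le F .$$

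If $\log F$ is affine in $y$ and $I$, then $[F]_W$ is a gate of the form in Eq. 1, with conductance $W$. A network can be padded to a larger width with isolated neurons.

**Lemma 1.** *Let $\alpha_0,\alpha_1,\dots$ be continuous functions on a compact interval, and suppose that the range of $\alpha_0$ contains $[-1,1]$. Assume that at every point where $|\alpha_0|,\dots,|\alpha_j|\le1$,*

$$\alpha_j=0\ \Rightarrow\ \alpha_{j+1}\le-1,\qquad |\alpha_j|=1\ \Rightarrow\ \alpha_{j+1}\ge1 .$$

*Then there are $2^j$ intervals with disjoint interiors, each having $\alpha_j=1$ at one endpoint and $\alpha_j=-1$ at the other.*

*Proof.* Call a closed interval a $j$-crossing if it has these endpoint values and $|\alpha_0|,\dots,|\alpha_j|\le1$ on it. A $0$-crossing exists by continuity.

Split a $j$-crossing at a zero of $\alpha_j$. On each part, $\alpha_{j+1}$ is at least $1$ at one end and at most $-1$ at the other. A shortest subinterval joining the values $1$ and $-1$ is then a $(j+1)$-crossing. The claim follows by induction. ∎

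Suppose in addition that each $\alpha_j(\theta)$ is an affine function of $y(jh;\theta)$, with coefficients bounded uniformly in $j$. Then $\ell(jh)$ is at least a constant times $2^j$, so

$$\lambda\ge(\log2)/h. \tag{S2}$$

### S3.2 Proof of the theorem

**The network.** Let $\Lambda\ge1$ be a large absolute constant, fixed below. Put

$$G_0=\frac{32e^\Lambda}{\Lambda},\quad p=\frac{G_0}{G}\le1,\quad \omega=\frac{2\pi}{p},\quad M=\lfloor N/2\rfloor,\quad h=\frac pM,\quad q=1-e^{-p}.$$

Let $t_j=(j+\frac12)h$. Write $\rho_s(y)=1-e^{-s}(1-y)$, for $s\in\mathbb R$, for the flow of $y'=1-y$.

The neurons are $y_{j,\pm}$, with $j$ taken modulo $M$. Define the affine functions

$$a_j(y)=\frac{4e^\Lambda}{q}\big(\rho_{-h}(y_{j-1,+})+\rho_{-h}(y_{j-1,-})\big)-10 .$$

Let $k_B(t)$ be the multiple of $e^{B\cos\omega t}$ whose integral over one period is $\Lambda$. The gates are

$$f_{j,\pm}=\big[k_B(t-t_j)\,e^{\pm a_j(y)/\Lambda}\big]_W,$$

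where $W$ is $B$ times the largest value of any bracketed expression over all times and all states in the cube. These gates are admissible, because $\log k_B(t-t_j)$ is affine in $I(t)$. Since $q\ge p/2$ and $e^h\le2$, the gain is

$$\frac{8e^{\Lambda+h}}{q\Lambda}\le \frac{G_0}{p}=G.$$

**Initial states.** For $\theta\in[-1,1]$, put $r_{-1,\pm}=(\theta+10)/8$, and put $r_{j,\pm}=0$ for $-M\le j\le-2$. Start from

$$y_{j,\pm}(0)=\rho_{-t_j}\big(qe^{-\Lambda}r_{j,\pm}\big),\qquad -M\le j\le-1 .$$

These states form a line segment in the cube. For integers $j\ge0$, define

$$r_{j,\pm}=\frac{e^\Lambda}{q}\,\rho_{-h/2}\big(y_{j,\pm}((j+1)h)\big),\qquad \alpha_j=4(r_{j-1,+}+r_{j-1,-})-10 .$$

Then $\alpha_0=\theta$, and $\alpha_j$ is affine in $y(jh)$ with uniformly bounded coefficients.

**One slot.** Let $B\to\infty$ with everything else fixed. The $o(1)$ terms below are uniform in $j$ and in the state, because the system is periodic and each $a_j$ is bounded on the cube.

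The mass of $k_B$ concentrates at the multiples of $p$. During the slot $[jh,(j+1)h]$, every pair other than pair $j$ therefore has $\int f=o(1)$, and follows $\rho$ up to $o(1)$. Since $M\ge2$, this includes pair $j-1$. Hence $a_j(y(t))$ tends to $\alpha_j$ as $B\to\infty$ and $t\to t_j$.

Pair $j$ has recharged since its previous pulse, so it enters the pulse at $t_j$ with charge $\rho_p(qe^{-\Lambda}r_{j-M,\pm})+o(1)$. Given pair $j-1$, its equations are linear, and the pulse multiplies its charges by $\exp(-\Lambda e^{\pm\alpha_j/\Lambda})+o(1)$. Therefore

$$r_{j,\pm}=\big(1+e^{-p-\Lambda}r_{j-M,\pm}\big)\exp\big(-\Lambda(e^{\pm\alpha_j/\Lambda}-1)\big)+o(1).$$

If $|\alpha_j|\le1$ and $|r_{j-M,\pm}|\le3$, the right side equals $e^{\mp\alpha_j}+O(1/\Lambda)+o(1)$, with an absolute implied constant. Fix $\Lambda$, and then $B$, so that the total error is at most $1/16$. Then $|r_{j,\pm}|\le3$ as well.

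**Conclusion.** By induction, as long as $|\alpha_0|,\dots,|\alpha_j|\le1$,

$$|\alpha_{j+1}-(8\cosh\alpha_j-10)|\le\tfrac12 .$$

The function $8\cosh a-10$ equals $-2$ at $a=0$ and exceeds $2$ at $a=\pm1$. Lemma 1 applies, and Eq. S2 gives

$$\lambda\ge\frac{\log2}{h}=\frac{\log 2}{G_0}\,G\,\lfloor N/2\rfloor .\qquad∎$$

## S4 Proof of Theorem 4

In this section $G=\log n$ and $W=e^G$. We use two published results.

**Hopf's theorem** (see Marsden and McCracken 1976). Suppose that an analytic one-parameter family of planar vector fields has an equilibrium whose eigenvalues cross the imaginary axis at nonzero values and with nonzero speed. Then nonconstant periodic orbits occur arbitrarily near the equilibrium, at parameters arbitrarily near the crossing value.

**Approximation by ridge functions** (Leshno et al. 1993). If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the functions $a\mapsto\psi(w\cdot a+b)$ span a dense subspace of $C(Q)$.

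### S4.1 A clock with a sharp edge

**Lemma 2.** *There are absolute constants $C_1$ and $P_0\ge4$ such that the following holds for all large $G$. There exist $K\in[e^GG^{-C_1},\,e^GG^{-5}]$ and an LTC without input, with at most $3G$ neurons, $\tau_i\ge1$, gain at most $G$, and conductances at most $e^G$. It has a solution of period $P=P_0G^2$ in which one charge $\chi$ satisfies*

$$\chi(t)\ge1-\frac1G\quad\text{on }\Big[-G,-\frac{12G}{K}\Big],\qquad \chi(t)\le\frac1{G^2}\quad\text{on }[0,1].$$

*Proof.* **Part 1: a pacemaker.** Consider the two-neuron LTC

$$r_1'=1-r_1-2\sigma\big(-a(r_1-\tfrac12)+16(r_2-\tfrac12)\big)\,r_1,\qquad r_2'=1-r_2-2\sigma\big(-16(r_1-\tfrac12)\big)\,r_2 .$$

At the equilibrium $(\frac12,\frac12)$, its Jacobian is $\begin{pmatrix}a/4-2&-4\\4&-2\end{pmatrix}$. The trace crosses zero at $a=16$, where the determinant is $12$. By Hopf's theorem, there is a nonconstant periodic solution in the unit square for some $a\in(15,17)$. Fix one.

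Its first coordinate is nonconstant, since otherwise $r_2$ would be a nonconstant periodic solution of a scalar autonomous equation. After a time shift, $r_1$ is strictly increasing on some interval $[-2s_0,2s_0]$. Fix $\nu\in(0,\frac14]$ with

$$r_1(s_0)-r_1(0)\ge4\nu,\qquad r_1(0)-r_1(-s_0)\ge4\nu.$$

Divide the vector field by $T=G^2/s_0$. This gives an LTC with $\tau_i=T\ge1$ and gain at most $33$. The signal $U(t)=\frac G2\big(r_1(t/T)-r_1(0)\big)$ has period $P_0G^2$ for an absolute $P_0\ge4$. It increases on $[-2G^2,2G^2]$, and

$$U\le-2\nu G\ \text{ on }[-2G^2,-G^2],\qquad U\ge2\nu G\ \text{ on }[G^2,2G^2].$$

**Part 2: the chain.** Put

$$S=G-1-\frac3\nu\log G,\qquad K=e^SG^{-5},\qquad L=\lceil2G\rceil .$$

Then $K$ lies in the required range, with $C_1=6+3/\nu$. Add $L+2$ neurons, written in the scaled charges $\eta_i=Gy_i\in[0,G]$ for $0\le i\le L+1$:

$$\eta_i'=G-\eta_i-f_i\eta_i,\qquad f_0=\big[e^{U-\nu\eta_0}\big]_W,\qquad f_{i+1}=\big[Ke^{-\eta_i}\big]_W .$$

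The gains are at most $G$, and the total number of neurons is $L+4\le3G$. Since $K\le W$,

$$\tfrac12Ke^{-\eta_i}\le f_{i+1}\le Ke^{-\eta_i}. \tag{S3}$$

Given a $P$-periodic predecessor, each $\eta_i$ solves a scalar $P$-periodic equation. Its period map sends $[0,G]$ continuously into itself, so it has a fixed point. Choosing these fixed points in order gives a $P$-periodic solution of the whole network, which we now analyze.

**Part 3: recharging.** If $f_i\le G^{-5}$ on an interval, then $(G-\eta_i)'\le-(G-\eta_i)+G^{-4}$ there. Hence

$$\eta_i\ge G-1\ \text{ on that interval, except possibly during its first }2\log G\text{ time units.} \tag{S4}$$

The hypothesis holds for $f_0$ on $[-2G^2,-G^2]$. By Eq. S3, it holds for $f_{i+1}$ wherever $\eta_i\ge S$. Put $t_0=-G^2$ and $J=[t_0,2G^2]$. Since $2(L+2)\log G+2G\le G^2$ for large $G$, induction on $i$ shows that every $\eta_i\ge G-1$ on $[t_0-2G,t_0]$.

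**Part 4: each stage doubles the speed.** We claim that, for $0\le i\le L$ and $t\in J$,

$$\eta_i(t)\in[1,S]\quad\Longrightarrow\quad\eta_i'(t)\le-V_i,\qquad V_i=\min\{2^iG,\,K/6\}. \tag{S5}$$

In particular, during $J$, once $\eta_i$ is at or below a level in $[1,S]$, it never exceeds that level again.

For $i=0$, let $t'\in[t_0,t)$ be the last time before $t$ at which $\eta_0=G-1$. Then $\eta_0'(t')\le0$, so

$$e^{U(t')-\nu(G-1)}\ge f_0(t')\ge1/G.$$

Since $U$ increases on $J$,

$$e^{U(t)-\nu\eta_0(t)}\ge e^{\nu(G-1-S)}/G=G^2 .$$

Thus $f_0(t)\ge G^2/2\ge2G$, and $\eta_0'(t)\le-G$.

Now assume Eq. S5 for $i$, and let $\eta=\eta_{i+1}(t)\in[1,S]$. If $\eta_i(t)\le1$, then Eq. S3 gives

$$\eta_{i+1}'(t)\le G-K/(2e)\le-K/6.$$

Suppose instead that $\eta_i(t)>1$. We bound $H=\int_{t_0}^tf_{i+1}\,ds$ from both sides. The times with $\eta_i>S$ contribute at most $|J|\,G^{-5}=3G^{-3}$. During the remaining times, if there are any, $\eta_i$ descends from $S$ to $\eta_i(t)$ at speed at least $V_i$. So

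$$H\le3G^{-3}+\frac1{V_i}\int_{\eta_i(t)}^\infty Ke^{-\zeta}\,d\zeta\le3G^{-3}+\frac{2f_{i+1}(t)}{V_i}.$$

On the other hand, $\eta_{i+1}'\ge-f_{i+1}\eta_{i+1}$ and $\eta_{i+1}(t_0)\ge G-1$ give $H\ge\log\frac{G-1}{\eta}$. Therefore

$$f_{i+1}(t)\,\eta\ge\frac{V_i}2\Big(\eta\log\frac{G-1}{\eta}-3G^{-2}\Big).$$

The function $\eta\log\frac{G-1}\eta$ is concave. It equals $\log(G-1)$ at $\eta=1$, and it is at least $\frac{S}{G-1}\cdot\frac3\nu\log G$ at $\eta=S$. For large $G$, it is therefore at least $7$ on $[1,S]$. Hence $f_{i+1}(t)\,\eta\ge3V_i$, and

$$\eta_{i+1}'(t)\le G-3V_i\le-2V_i.$$

This proves Eq. S5.

**Part 5: the edge.** On $[G^2,2G^2]$ we have $f_0\ge e^{\nu G}/2\ge2G$, so $\eta_0\le1$ on $[G^2+1,2G^2]$. Whenever $\eta_i\le1\le\eta_{i+1}$, the charge $\eta_{i+1}$ falls at speed at least $K/6$. Each further stage thus reaches level $1$ within time $6G/K$, and $\eta_L(G^2+2)\le1$.

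Let $t_*\le G^2+2$ be the first time in $J$ at which $\eta_L=S$. Then $\eta_L\ge S$ on $[t_0-2G,t_*]$. By Eq. S4, $\eta_{L+1}\ge G-1$ on $[t_*-G,t_*]$.

Since $2^L\ge4^G$, we have $V_L=K/6$. So $\eta_L\le1$ from time $t_*+6G/K$ to the end of $J$. On that interval, $\eta_{L+1}'\le G-(K/6)\eta_{L+1}$. Consequently,

$$\eta_{L+1}\le Ge^{-G}+6G/K\le1/G\qquad\text{on }[t_*+12G/K,\ 2G^2].$$

Take $\chi=\eta_{L+1}/G$, and move the time origin to $t_*+12G/K$. ∎

### S4.2 Proof of the theorem

**Part 1: the activation.** Define

$$\Phi(z)=\int_0^\infty\big(\exp(ze^{-u})-1\big)\,du,\qquad\psi=e^{-\Phi}.$$

The function $\psi$ is smooth and positive, with $\psi(0)=1$. Since $\Phi(z)\ge z$, it tends to $0$ at $+\infty$, so it is not a polynomial. Choose $\xi_l,w_l\in\mathbb R^k$ and $b_l\in\mathbb R$, for $1\le l\le m$, such that

$$\hat g(a)=\sum_{l=1}^m\xi_l\,\psi(w_l\cdot a+b_l)$$

is within $\delta/2$ of $g$ on $Q$. Set $\xi_0=w_0=0$ and $b_0=0$, and let

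$$E=2\max_{a\in Q,\ 0\le l\le m}\psi(w_l\cdot a+b_l).$$

We will first choose a large $\Lambda\ge1$, and then a large $G$. Constants in $O(\cdot)$ depend only on $g$ and $\delta$. A term $o(1)$ tends to zero as $G\to\infty$ with $g,\delta,\Lambda$ fixed, uniformly in $j$ and $\theta$.

**Part 2: the network.** With $K$ and $P$ from Lemma 2, put

$$M=\Big\lfloor\frac{PK}{\Lambda G^2}\Big\rfloor,\qquad h=\frac PM,\qquad\kappa=\frac\Lambda h\in\Big[\frac K{2G^2},\frac K{G^2}\Big].$$

There are $M$ modules, indexed modulo $M$. Module $j$ consists of the neurons $y_{j,0},\dots,y_{j,m}$. Its outputs are

$$a_j(t)=e^\Lambda\sum_l\xi_l\,y_{j,l}(t),\qquad z_{j,l}(t)=w_l\cdot a_j(t)+b_l\,e^\Lambda y_{j,0}(t).$$

Each $z_{j,l}$ is linear in the charges of module $j$, with coefficients of $\ell^1$ norm at most some $D=O(e^\Lambda)$. The readings are $\alpha_j=a_j(jh)$.

Each module has its own copy of the clock. The copy for module $j+1$ starts at the phase that produces the signal $\chi(t-jh)$. This is consistent modulo $M$, because $Mh=P$. The gates are

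$$f_{j+1,l}=\Big[\kappa\exp\big(z_{j,l}-(G-D)\,\chi(t-jh)\big)\Big]_W .$$

For $G\ge D$, their gain is at most $G$. For large $G$, the number of neurons is at most

$$M(3G+m+1)\le P_0e^GG^{-5}(3G+m+1)\le e^G,$$

and $h\le2\Lambda G^2/K\le G^{C_1+3}e^{-G}$. This gives the stated size and step, with $C=C_1+3$.

Initialize $y_{0,l}=e^{-\Lambda}\psi(w_l\cdot\theta+b_l)$ and $y_{-1,l}=0$, and give all other modules charge $1$. For large $\Lambda$, this state lies in the cube. Moreover, $\alpha_0=\hat g(\theta)$.

**Part 3: timing.** Lemma 2 and the bound $\kappa e^D=o(W)$ give

$$f_{j+1,l}=(1+o(1))\,\kappa\,e^{z_{j,l}}\qquad\text{on }[jh,(j+2)h]. \tag{S6}$$

The integral of $f_{j+1,l}$ over $[\max\{0,jh-G\},\,jh]$ is at most

$$\kappa e^D\big(Ge^{-G+D+1}+12G/K\big)=o(1).$$

Each charge in a module satisfies $(1-y)'\le-(1-y)+f$. If $jh\ge G$, module $j+1$ has therefore recharged to within $e^{-G}+o(1)$ of $1$ by time $jh$. If $0\le jh<G$, then $1\le j+1\le M-2$, so module $j+1$ started at charge $1$ and has lost only $o(1)$. In both cases,

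$$y_{j+1,l}(jh)=1-o(1). \tag{S7}$$

Recharging during one slot adds at most $h=o(1)$. So every neuron in a module satisfies

$$y(t)=y(jh)\exp\Big(-\int_{jh}^tf\,ds\Big)+o(1),\qquad t\in[jh,(j+1)h]. \tag{S8}$$

**Part 4: induction.** Let $\mathcal H_j$ be the statement that, at time $jh$ and for all $l$,

$$y_{j,l}\le Ee^{-\Lambda},\qquad|e^\Lambda y_{j,0}-1|\le e^{-\Lambda},\qquad y_{j-1,l}\le e^{-3\Lambda/2}.$$

The initial state satisfies $\mathcal H_0$. Assume $\mathcal H_j$ and $\alpha_j\in Q$. Write $t=jh+u/\kappa$ with $0\le u\le\Lambda$, and put

$$\varepsilon=\Lambda e^{-\Lambda/2},\qquad \zeta_l=w_l\cdot\alpha_j+b_l.$$

We follow modules $j-1$, $j$ and $j+1$ through the slot.

*Module $j-1$ is nearly silent.* By Eq. S8, $y_{j-1,l}(t)\le e^{-3\Lambda/2}+o(1)$. Hence $z_{j-1,l}(t)=O(e^{-\Lambda/2})+o(1)$.

*Module $j$ decays at a nearly common rate.* Eq. S6, with $j-1$ in place of $j$, and Eq. S8 give

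$$y_{j,l}(t)=y_{j,l}(jh)\,e^{-u}\,(1+O(\varepsilon))+o(1). \tag{S9}$$

With the first two conditions of $\mathcal H_j$, this yields

$$z_{j,l}(t)=(\zeta_l+O(\varepsilon))\,e^{-u}+o(1).$$

*Module $j+1$ computes $\psi$.* The numbers $\zeta_l$ are bounded in terms of $g$ and $\delta$. The part of the integral defining $\Phi(\zeta_l)$ beyond $u=\Lambda$ is therefore $O(e^{-\Lambda})$, and

$$\int_0^\Lambda e^{z_{j,l}}\,du=\Lambda+\Phi(\zeta_l)+O(\varepsilon)+o(1).$$

Eqs. S6–S8 now give

$$e^\Lambda y_{j+1,l}((j+1)h)=\psi(\zeta_l)\,(1+O(\varepsilon))+o(1). \tag{S10}$$

For $l=0$, the signal $z_{j,0}$ vanishes identically, so the right side improves to $1+o(1)$. Finally, Eq. S9 gives

$$y_{j,l}((j+1)h)\le Ee^{-2\Lambda}(1+O(\varepsilon))+o(1).$$

Choose $\Lambda$ large in terms of $g$ and $\delta$, and then $G$ large. These estimates imply all three conditions of $\mathcal H_{j+1}$. Eq. S10 also gives $\|\alpha_{j+1}-\hat g(\alpha_j)\|\le\delta/2$, and hence $\|\alpha_{j+1}-g(\alpha_j)\|\le\delta$. The choices do not depend on $j$ or $\theta$, so the induction is complete. ∎

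## S5 Proof of Theorem 5

**(a)** The upper bound is Theorem 2(b).

For the lower bound, apply Theorem 4 with $k=1$, $g(a)=4a^2-2$, $\delta=1$, and $n=\min\{N,e^G,R\}$. The resulting network respects the bounds $N$, $G$ and $R$. Since $g(0)=-2$ and $g(\pm1)=2$, its readings satisfy the hypotheses of Lemma 1. Eq. S2 gives $\lambda\ge(\log2)/h$, which is the claimed bound after increasing $C$ by one.

**(b)** Let the CT-RNN have gain $G'$. On each of the $2^j$ intervals from Lemma 1, its reading at time $jh$ changes by at least $1$. By Theorem 2(c), that reading is Lipschitz in $\theta\in[-1,1]$ with constant $O(e^{G'jh/4})$, where the implied constant does not depend on $j$. Thus $2^j=O(e^{G'jh/4})$. Letting $j\to\infty$ gives

$$G'\ge\frac{4\log2}{h}\ge\frac{n}{(\log n)^C}.\qquad∎$$
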